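# NECESSARY AND SUFFICIENT CONDITIONS IN THE NONREGULAR LIMIT THEOREM FOR THE MINIMIZING POINT OF THE INCORRECTLY CENTERED EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ and $F_0$ be continuous distribution functions such that $D=F-F_0$ has a negative minimum, attained at a single point $\tau$. Let $\hat\tau_n$ minimize $F_n-F_0$, where $F_n$ is the empirical distribution function of a sample from $F$. Call the experiment nonregular if $D-D(\tau)\ge L|F-F(\tau)|$ for some $L>0$. For such experiments, and without smoothness assumptions, we determine all continuous limit laws of $(\hat\tau_n-\tau)/a_n$ and their domains of attraction. Such a limit exists if and only if three conditions hold. The ratio of the increments of $F_0$ and $F$ has one-sided limits at $\tau$. The right increments of $F$ vary regularly with positive index. If the left limit of the ratio is finite, the left and right increments of $F$ are asymptotically proportional. In this case $n\{F(\hat\tau_n)-F(\tau)\}$ converges in total variation. When both limits of the ratio are positive and finite, a second-order condition yields a rate of convergence whose order cannot be improved.

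**Mathematics Subject Classification.** 60F05, 60F10, 60G55, 62E20, 62G30.

*Keywords and phrases.* Empirical process, argmin, domain of attraction, regular variation, Poisson process, total variation.

## 1. INTRODUCTION

Consider independent observations $X_1,\dots,X_n$ from a continuous distribution function $F$, with empirical distribution function $F_n$. Given a second continuous distribution function $F_0$, put
$$D_n=F_n-F_0,\qquad D=F-F_0 .$$
Throughout we assume that $D$ has a unique minimizing point $\tau$ and that $D(\tau)<0$. The infimum of $D_n$ is a left-hand limit at an observation. Following Ferger [3], we locate it by the order statistic
$$\hat\tau_n=X_{r:n},\qquad r=\text{the smallest index minimizing }\ \frac{i-1}{n}-F_0(X_{i:n}).$$
By the Glivenko–Cantelli theorem, $\hat\tau_n\to\tau$ a.s. We write
$$H(x)=F(\tau+x)-F(\tau),\qquad H_0(x)=F_0(\tau+x)-F_0(\tau),\qquad U_n=H(\hat\tau_n-\tau).$$

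The main result of [3], Theorem 4.2, assumes that on each side of zero the functions $H$, $H_0$ and $H-H_0$ are equal to $|x|^\alpha$ times continuous non-vanishing factors. It concludes that $n^{1/\alpha}(\hat\tau_n-\tau)$ converges in distribution to the minimizing point of a time-transformed two-sided Poisson process with drift.

The limit variable is by now well understood. Its distribution was found by Pflug [9] in the one-sided case and by Mosyagin and Shvemler [8] in the two-sided case, and Mosyagin [7] obtained its exact tail asymptotics. The conditions for convergence are less well understood, because argmin theorems such as those of Ferger [2] or Seijo and Sen [11] give sufficient conditions only. Domains of attraction are known for extremes (Gnedenko [5]), for quantiles (Smirnov [12]) and for minimizers of convex $U$-processes (Ferger [4]). In these problems the event that the statistic lies below a given point is decided by one sum or $U$-statistic. For $\hat\tau_n$ it depends on the whole path of a non-convex process, and we know of no earlier converse to the theorem of [3].

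We call the experiment *nonregular* if
$$D(x)-D(\tau)\ge L\,|F(x)-F(\tau)|\quad\text{for some }L\in(0,1)\text{ and all }x\in\mathbb R. \tag{N}$$
It is enough to check this near $\tau$. The assumptions of [3] imply (N), and we shall see that (N) is equivalent to $nU_n=O_P(1)$. The remaining conditions are
$$\theta_+=\lim_{x\downarrow0}\frac{H_0(x)}{H(x)}\in[0,1)\quad\text{and}\quad\theta_-=\lim_{x\uparrow0}\frac{H_0(x)}{H(x)}\in(1,\infty]\quad\text{exist}, \tag{P}$$
where the ratio is read as $\infty$ if $H(x)=0$, and
$$\lim_{x\downarrow0}\frac{H(\pm sx)}{H(\pm x)}=s^{\alpha_\pm}\quad\text{for some }\alpha_\pm\in(0,\infty)\text{ and all }s>0. \tag{R$_\pm$}$$
Note that (P) implies (N). Our results are as follows.

* The sequence $nU_n$ converges in distribution if and only if (P) holds, and it then converges in total variation (Theorem 4.2).
* Assume (N). Then $(\hat\tau_n-\tau)/a_n$ has a continuous limit law for some $a_n>0$ if and only if (P) and (R$_+$) hold and, in case $\theta_-<\infty$, the ratio $|H(-x)|/H(x)$ has a positive finite limit as $x\downarrow0$. The limit laws are those of [3] together with the boundary cases $\theta_+=0$ and $\theta_-=\infty$. This is our main result, Theorem 4.3, which also allows different normalizations on the two sides of $\tau$.
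* If the factors in the assumptions of [3] are Hölder continuous of order $\gamma$ at $\tau$, the Kolmogorov distance in that theorem is $O(n^{-\min(1,\gamma/\alpha)})$. Each of these orders is attained in an example (Theorem 4.5).

We do not classify limits with atoms, other centerings than $\tau$, or the limits at slower rates that may occur when (N) fails.

The sufficiency of our conditions is not surprising. For instance, Balabdaoui *et al.* [1] use regular variation to obtain Poisson-type limits for the Grenander estimator. Necessity meets two obstacles. First, one limit law has to determine the local behaviour of two unknown functions. Second, the minimizing point does not determine the drift. Indeed, if $N$ is integer-valued and $\varphi$ is strictly increasing with $\varphi(x+1)=\varphi(x)+1$, then $N-g$ and $N-\varphi\circ g$ have the same minimizers.

The proof runs as follows. In Sections 2 and 3 we replace the sample by a Poisson process with a general monotone drift, at a cost $O(1/n)$ in total variation. As in the classical work [5, 12], we then compare the sample sizes $n$ and $\lfloor\lambda n\rfloor$. The two unknown functions are separated by looking at different parts of the limit law. Near zero the law of $nU_n$ is almost uniform along suitable subsequences, and this forces regular variation of $H$. The exponential tails then force every limiting drift to be linear on each half-line. Finally, the density at zero and the tail exponents together identify the two slopes.

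## 2. PROBABILITY INEQUALITIES

We begin with a change of scale. Uniqueness of $\tau$ gives $H>0$ on $(0,\infty)$ and $H_0<0$ on $(-\infty,0)$. Let $Q(u)=\sup\{x:H(x)\le u\}\in[-\infty,\infty]$ and
$$G(u)=\begin{cases}H_0(Q(u)),&u\ge -F(\tau),\\-\infty,&u<-F(\tau),\end{cases}\qquad g_n(t)=nG(t/n).$$
Then $G(u)\le u$ for all $u$. Under (N) every $g_n$ belongs to the class
$$\mathcal G=\{g:\mathbb R\to[-\infty,\infty)\ \text{nondecreasing and right-continuous}:\ g(0)=0,\ g(t)\le t-L|t|\ \ \forall t\}.$$
For $\theta=(\theta_+,\theta_-)$ let $g_\theta(t)=\theta_+t$ for $t\ge0$ and $g_\theta(t)=\theta_-t$ for $t<0$. By Lemma A.1 in the appendix, (P) is equivalent to the pointwise convergence $g_n\to g_\theta$.

The *counting function* of a locally finite set of *atoms* is the number of atoms in $[0,t)$ for $t\ge0$, and minus the number in $[t,0)$ for $t<0$. Let $N$ be the counting function of a unit-rate Poisson process on $\mathbb R$. Let $N_n$ be that of the points $t_i+jn$, where $t_i=nH(X_i-\tau)$, $1\le i\le n$ and $j\in\mathbb Z$. In any interval of length $n$ the atoms of $N_n$ form a uniform sample of size $n$.

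Almost surely $X_i-\tau=Q(t_i/n)$, so that
$$N_n(t_i)-g_n(t_i)=n\{D_n(X_i-)-D_n(\tau)\}.$$
At the atoms with $j<0$ the function $N_n-g_n$ is infinite, and at those with $j>0$ it is at least $-nD_n(\tau)$. Since $\inf D_n\le\min\{0,D_n(\tau)\}$, it follows that a.s.
$$nU_n\text{ is the smallest atom minimizing }N_n-g_n,\text{ with value }n\{\inf D_n-D_n(\tau)\}\le0. \tag{2.1}$$

Call an atom $t$ a *candidate* if the counting function at $t$ is at most $t-L|t|$. By the strong law, $N$ has a.s. finitely many candidates. For $g\in\mathcal G$ the function $N-g$ is nonpositive at the first positive atom, so we may define
$$T[g]=\text{the smallest atom minimizing }N-g .$$
It is a candidate. It also minimizes $N-g$ over all of $\mathbb R$, because passing from $s$ to the first atom $\ge s$ does not increase $N-g$. We put $T_\theta=T[g_\theta]$.

Let $\xi_1<\xi_2<\dots$ be the positive atoms of $N$. We use the classical formulas (Pyke [10], Takács [13])
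$$P(\beta\xi_j<j\ \ \forall j)=y(\beta)\quad(0\le\beta<1),\qquad P(\beta\xi_j>j\ \ \forall j)=1-1/\beta\quad(\beta>1). \tag{2.2}$$
Here $y(0)=1$, and otherwise $y(\beta)$ is the root in $(0,1)$ of $1-y=e^{-y/\beta}$. Finally, let
$$I(\beta)=\beta\log\beta-\beta+1,\quad I(0)=1,\quad I(\infty)=\infty,\qquad\kappa=\min\{I(1-L),I(1+L)\}.$$
The letters $C$ and $c$ denote positive constants that may change from line to line. The first inequality is known; for empirical processes see Wellner [14].

**Lemma 2.1.** *Let $t>0$. For $0\le\beta<1$,*
$$P(N(s)\le\beta s\text{ for some }s\ge t)\le e^{-tI(\beta)}.$$
*For $\beta>1$ the same bound holds with $s\le-t$ in place of $s\ge t$. Both bounds hold for $N_n$ if $s$ is restricted to $|s|\le n$.*

*Proof.* On either half-line $N(s)/s$ is a reverse martingale in $|s|$, and so is $N_n(s)/s$ for $|s|\le n$. For $\beta>0$ apply Doob's inequality to $\beta^{tN(s)/s}$ at the level $\beta^{t\beta}$, and use $E\beta^{|N_n(\pm t)|}\le E\beta^{|N(\pm t)|}=e^{t(\beta-1)}$. The case $\beta=0$ follows by letting $\beta\downarrow0$. $\square$

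**Proposition 2.2.** *Condition (N) holds if and only if $nU_n=O_P(1)$. Under (N),*
$$P(n|U_n|\ge t)\le2e^{-\kappa t}\qquad\text{for all }t>0,\ n\in\mathbb N .$$

*Proof.* The inequality follows from (2.1), $|U_n|\le1$ and Lemma 2.1.

Suppose that (N) fails. Then there are $x_k\to0$ with $u_k=|H(x_k)|>0$ and $\varepsilon_k=\{D(\tau+x_k)-D(\tau)\}/u_k\to0$. Take $n=\lceil1/(\varepsilon_ku_k)\rceil$. Up to sign and shift, $n\{D_n(\tau+x_k)-D_n(\tau)\}$ is binomial. Its mean $n\varepsilon_ku_k$ is bounded and its variance $nu_k(1-u_k)$ tends to infinity. Hence it lies below any fixed level with probability tending to $1/2$.

On the event $\{n|U_n|\le t\}$, however, the minimal value in (2.1) is at least $N_n(-t)-t=O_P(1)$. Thus $\limsup_kP(n|U_n|\le t)\le1/2$ for every $t$. $\square$

The converse theorems also require lower bounds.

**Lemma 2.3.** *Let $g^k\in\mathcal G$, let $t_k\to\infty$ or $t_k\to-\infty$, and let $\beta\in[0,\infty)$. Suppose that $g^k(t_k)/t_k\to\beta$, and that $g^k(s)\le\beta s+o(|t_k|)$ uniformly for $s$ between $0$ and $t_k$. Then for every $\varepsilon\in(0,1)$,*
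$$\liminf_{k\to\infty}|t_k|^{-1}\log P\big(T[g^k]/t_k>1-\varepsilon\big)\ge-I(\beta).$$

*Proof.* If $\beta=0$, then $t_k\to\infty$. The event occurs if there is no atom in $[0,t_k]$ and no negative candidate. By (2.2) this has probability $e^{-t_k}L/(1+L)$.

If $\beta>0$, choose $\beta'>0$ with $(\beta-\beta')t_k>0$ and put $\delta=|\beta-\beta'|$. Condition on there being exactly $\lfloor\beta'|t_k|\rfloor$ atoms between $0$ and $t_k$. By Stirling's formula this has probability $\exp\{-|t_k|I(\beta')+o(|t_k|)\}$. Conditionally these atoms are uniform, so $N(s)=\beta's+o_P(|t_k|)$ uniformly between $0$ and $t_k$. Therefore
$$N(t_k)-g^k(t_k)=-\delta|t_k|+o_P(|t_k|),\qquad\inf_{0\le s/t_k\le1-\varepsilon}\{N(s)-g^k(s)\}\ge-(1-\varepsilon)\delta|t_k|+o_P(|t_k|).$$
On the opposite half-line, $N-g^k$ is bounded below by the infimum there of $N(s)-s+L|s|$. This is finite and independent of the conditioning event. So the conditional probability of $T[g^k]/t_k>1-\varepsilon$ tends to one. Now let $\beta'\to\beta$. $\square$

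For a random variable $V$ and for $g\in\mathcal G$ put
$$\rho_\pm(V)=-\limsup_{t\to\infty}\frac{\log P(\pm V>t)}t,\qquad\beta_+(g)=\limsup_{t\to\infty}\frac{g(t)}t,\qquad\beta_-(g)=\liminf_{t\to-\infty}\frac{g(t)}t .$$

**Corollary 2.4.** *For every $g\in\mathcal G$ we have $\rho_\pm(T[g])=I(\beta_\pm(g))$.*

*Proof.* Since $N\le g$ at $T[g]$, Lemma 2.1 gives $\rho_\pm\ge I(\beta_\pm(g))$. If $\beta_\pm(g)$ is finite, the reverse inequality follows from Lemma 2.3 with $g^k=g$ and $g(t_k)/t_k\to\beta_\pm(g)$. $\square$

## 3. A POISSON APPROXIMATION IN TOTAL VARIATION

We write $d_{TV}$ for the total variation distance between the laws of two random variables. The next theorem does not require the drifts $g_n$ to converge.

**Theorem 3.1.** *Under (N), $d_{TV}(nU_n,T[g_n])\le C/n$ for all $n$, where $C$ depends only on $L$.*

*Proof.* We may assume $n\ge16$. Fix a Borel set $B$. For a counting function $\mathcal N$ and $k\ge1$, let $\phi_k(\mathcal N)=1$ if the minimum of $\mathcal N-g_n$ over the atoms in $[-k,k]$ is nonpositive and the smallest atom attaining it lies in $B$. Otherwise let $\phi_k(\mathcal N)=0$. Put $\phi_0=0$ and $m=\lfloor\sqrt n\rfloor$. By (2.1) and Lemma 2.1,
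$$|P(nU_n\in B)-E\phi_m(N_n)|+|P(T[g_n]\in B)-E\phi_m(N)|\le4e^{-\kappa m}.$$
The difference $\phi_k-\phi_{k-1}$ depends only on the atoms in $[-k,k]$. It vanishes unless there is a candidate of modulus at least $k-1$. For $N$ this has probability at most $2e^{-\kappa(k-1)}$.

Let $k\le m$, and let $j$ be the number of atoms in $[-k,k]$. On this interval the law of $N_n$ has, with respect to that of $N$, the density
$$\ell_k=\frac{n(n-1)\cdots(n-j+1)}{n^j}\Big(1-\frac{2k}n\Big)^{n-j}e^{2k}.$$
Since $2k/n\le1/2$,
$$1-(j^2+4k^2)/n\le\ell_k\le e^{4kj/n}.$$
Under the Poisson law $j$ has a Poisson distribution with mean $2k$. As $k^2\le n$, these bounds give $\{E(\ell_k-1)^2\}^{1/2}\le Ck^2/n$. By the Cauchy–Schwarz inequality,
$$|E\phi_m(N_n)-E\phi_m(N)|\le\sum_{k=1}^m\big|E\{(\ell_k-1)(\phi_k-\phi_{k-1})(N)\}\big|\le\frac Cn\sum_{k\ge1}k^2e^{-\kappa(k-1)/2}.\qquad\square$$

It remains to study how $T[g]$ depends on $g$. We use the Mecke formula ([6], Chapter 4). It states that the expectation of a sum over ordered tuples of distinct atoms of $N$ equals the Lebesgue integral of the expected summand, computed after the tuple has been added to the atoms. Thus $T[g]$ has the density
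$$f_g(t)=P\big(T[g]=t\text{ after }t\text{ is added to the atoms}\big)\le P\big(N(t)-1\le t-L|t|\big)\le Ce^{-c|t|}. \tag{3.1}$$
Define
$$p(g)=P\big(N(s)+1_{\{s>0\}}>g(s)\text{ for all atoms }s\big).$$
By (2.2),
$$p(g_\theta)=y(\theta_+)(1-1/\theta_-). \tag{3.2}$$
Comparison with $\theta=(1-L,1+L)$ shows that $p(g)>0$ for all $g\in\mathcal G$.

Convergence in $\mathcal G$ means convergence in $[-\infty,\infty)$ at all continuity points of the limit. By Helly's theorem $\mathcal G$ is sequentially compact. Let $\mathcal V(g)$ be the countable set consisting of $0$ and of the finite values that $g$ takes on intervals of positive length. We call $g$ *tie-free* if no two elements of $\mathcal V(g)$ differ by a nonzero integer. Every $g_\theta$ is tie-free.

**Lemma 3.2.** *Let $g^k\to g$ in $\mathcal G$, where $g$ is tie-free. Then:*

1. *$P(T[g^k]\ne T[g])\to0$;*
2. *if $0\ne t_k\to0$ and $g^k(t_k)\to0$, then $f_{g^k}(t_k)\to p(g)$.*

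*Proof.* Almost surely every atom is a continuity point of $g$. By the Mecke formula, a.s. neither a finite value of $g$ at an atom nor a difference of two such values is a nonzero integer. So the minimizing atom of $N-g$ is unique. Assertion (1) follows, because only the finitely many candidates compete.

For (2), note that eventually no atom lies between $0$ and $t_k$. After $t_k$ is added, the value of the objective function at an atom $s$ minus its value at $t_k$ is
$$N(s)+1_{\{s>0\}}-g^k(s)+g^k(t_k).$$
For large $k$ this is at least $N(s)-s+L|s|-1$, which is positive for all but finitely many atoms. At each remaining atom it converges to the nonzero limit $N(s)+1_{\{s>0\}}-g(s)$. Dominated convergence completes the proof. $\square$

Assume (N). Let $\mathcal K$ be the set of subsequential limits of $(g_n)$ and $\mathcal K_0$ the set of its tie-free members. For $\lambda>0$ put $S_\lambda g(t)=\lambda g(t/\lambda)$. Since $g_m=S_{m/n}g_n$,
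$$g_n\to g\text{ along a subsequence}\quad\Longrightarrow\quad g_{\lfloor\lambda n\rfloor}\to S_\lambda g\text{ along that subsequence}. \tag{3.3}$$
Moreover $\mathcal V(S_\lambda g)=\lambda\mathcal V(g)$. So for each $g\in\mathcal K$ we have $S_\lambda g\in\mathcal K_0$ for all but countably many $\lambda$. We call these $\lambda$ *admissible* for $g$. Note also that $\beta_\pm(S_\lambda g)=\beta_\pm(g)$.

**Lemma 3.3.** *Assume (N), and suppose that $P(T[g]<0)>0$ for all $g\in\mathcal K_0$. Then $|G(u)|\le C|u|$ near zero. Consequently $H<0$ on $(-\infty,0)$, and $|g(t)|\le C|t|$ for all $g\in\mathcal K$ and all $t$.*

*Proof.* Otherwise $G(u_k)/u_k\to\infty$ for some $u_k\uparrow0$. Choose $n_k\to\infty$ with $n_ku_k\to0$ and $n_kG(u_k)\to-\infty$. A limit point $g$ of $(g_{n_k})$ equals $-\infty$ on $(-\infty,0)$. Then $T[S_\lambda g]>0$ a.s., which for admissible $\lambda$ contradicts the hypothesis. The bound on $g$ follows by passing to the limit. Finally, $H(x)=0$ for some $x<0$ would give $G(0-)\le H_0(x)<0$. $\square$

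## 4. CONVERGENCE IN DISTRIBUTION

The main tool is the following rigidity property. We write $V^\pm=\max(\pm V,0)$.

**Proposition 4.1.** *Assume (N). Suppose there is a random variable $V$ such that every $g\in\mathcal K_0$ satisfies*
$$T[g]\overset{\mathcal L}=c_+(g)V^+-c_-(g)V^-\quad\text{for some }c_\pm(g)\in(0,\infty).$$
*Then (P) holds.*

*Proof.* Fix $g\in\mathcal K$. For admissible $\lambda$, Corollary 2.4 gives
$$\rho_\pm(V)=c_\pm(S_\lambda g)\,I(\beta_\pm(g)).$$
Since $0<I(\beta_+(g))\le1$, the constant $c_+(S_\lambda g)$ does not depend on $\lambda$. If $P(V<0)>0$, then $0<I(\beta_-(g))<\infty$ by Lemma 3.3, and the same holds for $c_-(S_\lambda g)$. If $P(V<0)=0$, that constant plays no role. Hence $T[S_\lambda g]$ has the same law for all admissible $\lambda$. Let $W$ have this law.

We show that $g$ is linear on $(0,\infty)$. Put $\beta=\sup_{t>0}g(t)/t<1$ and choose $u_k>0$ with $g(u_k)/u_k\to\beta$. Given $t_k\to\infty$ and $\varepsilon\in(0,1)$, pick admissible $\lambda_k$ with $0\le\lambda_ku_k-t_k/(1-\varepsilon)\le1$. Apply Lemma 2.3 to the functions $S_{\lambda_k}g$ and the points $\lambda_ku_k$. As $(t_k)$ and $\varepsilon$ were arbitrary, we obtain
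$$\liminf_{t\to\infty}t^{-1}\log P(W>t)\ge-I(\beta). \tag{4.1}$$
Suppose that $g(v')<\beta v'$ for some $v'>0$. By monotonicity there are $v\in(0,v')$ and $\beta'\in[0,\beta)$ with $g(s)\le\beta's$ on $[v,v']$. For admissible $\lambda$, Lemma 2.1 then gives
$$P(W>\lambda v)=P(T[S_\lambda g]>\lambda v)\le e^{-\lambda vI(\beta')}+e^{-\lambda v'I(\beta)}.$$
Since $I(\beta')>I(\beta)>0$ and $v'>v$, this contradicts (4.1) as $\lambda\to\infty$.

On the negative half-line put $\beta=\inf_{t<0}g(t)/t>1$. If $\beta=\infty$, then $g=-\infty$ there. Otherwise (4.1) holds for $-W$ by the same argument. If $g(-v)<-\beta v$ for some $v>0$, then $g(s)\le\beta's$ on an interval $[-v',-v]$ with $v'>v$ and $\beta'>\beta$, and the same contradiction results.

Thus every member of $\mathcal K$ is of the form $g_\theta$. By Lemma 3.2(2), the density of $T_\theta$ tends to $p(g_\theta)$ at $0+$, and also at $0-$ if $\theta_-<\infty$. In particular $\theta_-=\infty$ if and only if $V\ge0$ a.s. The tail exponents of $T_\theta$ are $I(\theta_\pm)$. On each half-line, the quotient of the density at zero and the tail exponent is unchanged by scaling. Hence the law of $V$ determines the pair
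$$\big(p(g_\theta)/I(\theta_+),\ p(g_\theta)/I(\theta_-)\big).$$
By Lemma A.2 this pair determines $\theta$. So $\mathcal K$ is a single point $g_\theta$, and Lemma A.1 gives (P). $\square$

**Theorem 4.2.** *The sequence $nU_n$ converges in distribution if and only if (P) holds. In that case $d_{TV}(nU_n,T_\theta)\to0$.*

*Proof.* Under (P) apply Theorem 3.1 and Lemma 3.2(1). Conversely, convergence implies (N) by Proposition 2.2. The same two results then show that every $T[g]$ with $g\in\mathcal K_0$ has the limit law. So Proposition 4.1 applies with $c_\pm=1$. $\square$

We come to the main result. Given positive sequences $a_n^+$ and $a_n^-$, let
$$h_n=\frac{(\hat\tau_n-\tau)^+}{a_n^+}-\frac{(\hat\tau_n-\tau)^-}{a_n^-}.$$

**Theorem 4.3.** *Assume (N). Then $h_n$ converges in distribution to a variable $h$ with a continuous distribution function if and only if the following three conditions hold:*

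1. *(P) holds;*
2. *(R$_+$) holds and $nH(a_n^+)\to c_+\in(0,\infty)$;*
3. *if $\theta_-<\infty$, then (R$_-$) holds and $n|H(-a_n^-)|\to c_-\in(0,\infty)$.*

*In that case*
$$h\overset{\mathcal L}=(T_\theta^+/c_+)^{1/\alpha_+}-(T_\theta^-/c_-)^{1/\alpha_-}, \tag{4.2}$$
*where the second term is absent if $\theta_-=\infty$.*

*In particular, $(\hat\tau_n-\tau)/a_n$ has a continuous limit law for some $a_n>0$ if and only if (P) and (R$_+$) hold and, in case $\theta_-<\infty$,*
$$\lim_{x\downarrow0}|H(-x)|/H(x)\quad\text{exists in }(0,\infty). \tag{4.3}$$

*Proof.* Put $\Lambda_n(x)=nH(a_n^\pm x)$ for $\pm x\ge0$. Then $nU_n=\Lambda_n(h_n)$. Since $\hat\tau_n$ is an observation,
$$P(h_n\le x)=P(nU_n\le\Lambda_n(x)),\qquad x\in\mathbb R. \tag{4.4}$$

*Sufficiency.* Conditions (2) and (3) give $\Lambda_n(\pm x)\to\pm c_\pm x^{\alpha_\pm}$ for $x>0$, on the sides to which they refer. If $\theta_-=\infty$, then $P(U_n\le0)\to0$. So (4.2) follows from (4.4) and Theorem 4.2, and this law is continuous by (3.1).

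*Necessity.* Let
$$M(x)=P(h\le x)-P(h\le0),\qquad K_g(t)=\int_0^tf_g(s)\,ds,\quad t\in[-\infty,\infty].$$
By (4.4), Theorem 3.1 and Pólya's theorem,
$$\delta_n:=\sup_{m\ge n}\ \sup_x|K_{g_m}(\Lambda_m(x))-M(x)|\to0. \tag{4.5}$$
If $g_n\to g\in\mathcal K_0$ along a subsequence, then $K_{g_n}\to K_g$ uniformly by Lemma 3.2(1), and $P(T[g]<0)=P(h<0)$.

Call a half-line *active* if $h$ falls into it with positive probability. The positive half-line is active, because $f_g(0+)=p(g)>0$. If the negative one is active, Lemma 3.3 applies. So on each active half-line the following hold:

* $H$ has no zero, and $0<I(\beta_\pm(g))<\infty$ for $g\in\mathcal K$;
* the hypothesis $g^k(t_k)\to0$ in Lemma 3.2(2) is automatic, both for subsequences of $(g_n)$ and for a fixed member of $\mathcal K$; in particular $K_g(t)\sim p(g)t$ as $t\to0$ for $g\in\mathcal K_0$;
* $a_n^\pm\to0$, because $\hat\tau_n\to\tau$.

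Steps 1 and 2 use nothing else about the half-line. We write them for the positive one, with $a_n=a_n^+$. For an active negative half-line the signs are reversed.

*Step 1: $M$ varies regularly at $0+$ with a positive index.* Choose a subsequence along which $g_n\to g\in\mathcal K_0$ and $\Lambda_n$ converges to a nondecreasing function $\Lambda:(0,\infty)\to[0,\infty]$ at its continuity points. By (4.5), $K_g(\Lambda(x))=M(x)$ at these points, and then for all $x>0$ because $M$ is continuous. Since $K_g(t)>0$ for $t>0$, we obtain
$$\Lambda(0+)=0\qquad\text{and}\qquad\Lambda(x_1)>0\text{ for some continuity point }x_1. \tag{4.6}$$

Let $\lambda$ be admissible for $g$ and $m=\lfloor\lambda n\rfloor$. Pass to a further subsequence along which $a_m/a_n\to\sigma_\lambda\in[0,\infty]$. We have
$$\Lambda_m(x)=\frac mn\,\Lambda_n(xa_m/a_n).$$
If $\sigma_\lambda=0$, then $\Lambda_m(x)\to0$ for all $x>0$, so $M$ vanishes on $(0,\infty)$. This is impossible on an active half-line. If $\sigma_\lambda=\infty$, then $M(x)\ge K_{S_\lambda g}(\lambda\Lambda(x_1))>0$ for all $x>0$, contrary to $M(0+)=0$. Hence $0<\sigma_\lambda<\infty$, and (3.3) and (4.5) give
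$$K_{S_\lambda g}\big(\lambda\Lambda(\sigma_\lambda x)\big)=M(x),\qquad x>0. \tag{4.7}$$

Put $\Lambda(0)=0$. Since $h$ has no atoms, the extended continuous mapping theorem applied to $mU_m^+=\Lambda_m(h_m^+)$ yields
$$T[S_\lambda g]^+/\lambda\overset{\mathcal L}=\Lambda(\sigma_\lambda h^+).$$
By Corollary 2.4 the left side has tail exponent $\lambda I(\beta_+(g))$. Therefore $\lambda\mapsto\sigma_\lambda$ is injective.

By (4.7), $M(x)=0$ if and only if $M(\sigma_\lambda x)=0$. So the finite number $\sup\{x\ge0:M(x)=0\}$ is invariant under multiplication by every $\sigma_\lambda$, and hence is zero. Thus $M>0$ on $(0,\infty)$. Letting $x\downarrow0$ in (4.7), we find
$$M(x)\sim\lambda\,p(S_\lambda g)\,\Lambda(\sigma_\lambda x)\sim\frac{\lambda\,p(S_\lambda g)}{p(g)}\,M(\sigma_\lambda x).$$
The numbers $s>0$ for which $M(sx)/M(x)$ has a positive finite limit form a multiplicative group. This group contains all $\sigma_\lambda$, so it is uncountable and therefore dense. The limit is multiplicative and nondecreasing in $s$, so it equals $s^\alpha$ for some $\alpha\in[0,\infty)$. Monotonicity of $M$ extends the convergence to all $s>0$. Finally $\sigma_\lambda^\alpha\ge p(g)/\lambda$ for arbitrarily small $\lambda$, so $\alpha>0$.

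*Step 2: $H$ varies regularly with the same index.* Let $x_k\downarrow0$ and $s\in(0,1)$. Put
$$u_k=H(x_k),\qquad\varepsilon_k=\max\big\{u_k,\ \delta_{\lceil u_k^{-1/2}\rceil}\big\}^{1/2},\qquad n_k=\lceil\varepsilon_k/u_k\rceil .$$
Then $n_k\ge u_k^{-1/2}$, $n_ku_k\sim\varepsilon_k\to0$ and $\delta_{n_k}\le\varepsilon_k^2$. Pass to a subsequence along which $g_{n_k}$ converges. Take $\lambda\in[1,2]$ admissible for the limit and put $n=\lfloor\lambda n_k\rfloor$. Then
$$g_n\to g\in\mathcal K_0,\qquad nu_k\to0,\qquad\delta_n=o(nu_k).$$
By Lemma 3.2(2), $f_{g_n}\to p(g)$ uniformly on $(0,nu_k]$. With $z_k=x_k/a_n$, relation (4.5) gives
$$M(z_k)=p(g)\,nu_k+o(nu_k),\qquad M(sz_k)=p(g)\,nH(sx_k)+o(nu_k).$$
The first relation forces $z_k\to0$. Hence
$$\frac{H(sx_k)}{H(x_k)}=\frac{M(sz_k)}{M(z_k)}+o(1)\to s^\alpha .$$
Every sequence $x_k\downarrow0$ has a subsequence with this property, so (R$_+$) holds with $\alpha_+=\alpha$. In the same way (R$_-$) holds if the negative half-line is active.

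*Step 3: the slopes and the constants.* Put $V=(h^+)^{\alpha_+}-(h^-)^{\alpha_-}$, omitting the second term if the negative half-line is inactive. Let $g\in\mathcal K_0$. Choose a subsequence along which $g_n\to g$ and $n|H(\pm a_n^\pm)|\to c_\pm\in[0,\infty]$. On an active half-line Step 2 gives $\Lambda_n(\pm x)\to\pm c_\pm x^{\alpha_\pm}$, and (4.6) shows that $0<c_\pm<\infty$. On an inactive one we reset $c_-=1$. It follows that
$$T[g]\overset{\mathcal L}=c_+V^+-c_-V^- .$$
Proposition 4.1 now yields (P). The negative half-line is active exactly when $\theta_-<\infty$. On an active half-line $c_\pm=\rho_\pm(V)/I(\theta_\pm)$ does not depend on the subsequence. This proves (1)–(3).

*The last assertion.* If (P), (R$_+$) and, when required, (4.3) hold, then (1)–(3) are satisfied by $a_n^\pm=a_n$ with $nH(a_n)=1$ for large $n$. Conversely, let (1)–(3) hold with $a_n^\pm=a_n$ and $\theta_-<\infty$. For small $x>0$ let $n$ be the largest index with $a_n>x$. Then
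$$\frac{|H(-a_{n+1})|}{H(a_n)}\le\frac{|H(-x)|}{H(x)}\le\frac{|H(-a_n)|}{H(a_{n+1})},$$
and both bounds tend to $c_-/c_+$ as $x\downarrow0$. $\square$

Theorem 4.2 of [3] is a special case of the sufficiency part. In the notation of that paper, $\alpha_\pm=\alpha$, $a_n^\pm=n^{-1/\alpha}$, $c_+=p(\tau)$, $c_-=|q(\tau)|$, $\theta_+=p_0(\tau)/p(\tau)$ and $\theta_-=q_0(\tau)/q(\tau)$.

Some restriction on the limit law is needed in Theorem 4.3. If $F(\tau)=0$ and $H(x)=e^{-1/x}$ for small $x>0$, then $(\hat\tau_n-\tau)\log n\to1$ in probability for every $F_0$ satisfying (N), by Theorem 3.1 and (3.1). However, if $F$ and the rate are as in [3], neither (N) nor continuity of the limit has to be assumed.

**Corollary 4.4.** *Let $H(\pm x)\sim\pm c_\pm x^\alpha$ as $x\downarrow0$, with $\alpha,c_\pm\in(0,\infty)$. Then $n^{1/\alpha}(\hat\tau_n-\tau)$ converges in distribution if and only if (P) holds.*

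*Proof.* With $a_n^\pm=n^{-1/\alpha}$ the functions $\Lambda_n$ converge locally uniformly. So convergence of $h_n$ implies that of $nU_n$, and Theorem 4.2 gives (P). The converse is contained in Theorem 4.3. $\square$

Finally we turn to the speed of convergence.

**Theorem 4.5.** *Assume (P) with $\theta_+>0$, and let either $\theta_-<\infty$ or $F(\tau)=0$. In the latter case the conditions below are imposed on the positive side only. Suppose that for some $\eta\in(0,1]$*
$$H_0(x)=\theta_\pm H(x)+O(|H(x)|^{1+\eta})\qquad\text{as }x\to0\pm .$$
*Then $d_{TV}(nU_n,T_\theta)=O(n^{-\eta})$. If in addition $H(\pm x)=\pm c_\pm x^\alpha(1+O(x^{\alpha\eta}))$ as $x\downarrow0$, with $\alpha,c_\pm\in(0,\infty)$, then $h$ from (4.2) satisfies*
$$\sup_x\big|P(n^{1/\alpha}(\hat\tau_n-\tau)\le x)-P(h\le x)\big|=O(n^{-\eta}). \tag{4.8}$$
*For every $\eta\in(0,1]$ there is a pair $F,F_0$ satisfying these assumptions for which both distances are of exact order $n^{-\eta}$.*

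*Proof.* Put $\Delta=g_n-g_\theta$. If $F(\tau)=0$, only positive atoms matter and we work on $(0,\infty)$. For some $u_0>0$ we have $|\Delta(t)|\le Cn^{-\eta}|t|^{1+\eta}$ when $|t|\le nu_0$. The minimizing properties of $t=T[g_n]$ and $s=T_\theta$ give
$$0\le\{N(t)-g_\theta(t)\}-\{N(s)-g_\theta(s)\}\le\Delta(t)-\Delta(s). \tag{4.9}$$
So if $T[g_n]\ne T_\theta$, there are two distinct candidates which, after interchanging their names if necessary, satisfy
$$\operatorname{dist}\big(g_\theta(t)-g_\theta(s),\mathbb Z\big)\le2|\Delta(t)|. \tag{4.10}$$
Two added points $s$ and $t$ are both candidates with probability at most $Ce^{-c(|s|+|t|)}$, as in (3.1). The slopes of $g_\theta$ are positive and finite. Hence, for fixed $t$, the points $s$ of a unit interval that satisfy (4.10) have measure at most $C\min\{1,|\Delta(t)|\}$. The Mecke formula yields
$$P(T[g_n]\ne T_\theta)\le C\int e^{-c|t|}\min\{1,|\Delta(t)|\}\,dt=O(n^{-\eta}).$$
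Together with Theorem 3.1 this proves the first assertion.

For (4.8) let $a_n^\pm=n^{-1/\alpha}$ and $\Lambda(\pm x)=\pm c_\pm x^\alpha$. For a small fixed $\varepsilon>0$ and $|\Lambda(x)|\le\varepsilon n$ we have
$$|\Lambda_n(x)-\Lambda(x)|\le Cn^{-\eta}|\Lambda(x)|^{1+\eta}\le|\Lambda(x)|/2 .$$
By (3.1), $T_\theta$ lies between $\Lambda_n(x)$ and $\Lambda(x)$ with probability $O(n^{-\eta})$, uniformly in these $x$. For the remaining $x$ both numbers have the same sign and modulus at least $\varepsilon n/2$, so the probability is exponentially small. Now use (4.4).

For the lower bound let $F$ be uniform on $[-1/2,1/2]$. Define $F_0$ by $F_0(0)=3/4$, $\tau=0$ and
$$H_0(x)=3x/2\quad(-1/2\le x\le0),\qquad H_0(x)=\min\big\{x/2+\min(bx^{1+\eta},x/4),\ 1/4\big\}\quad(x\ge0).$$
Here $U_n=\hat\tau_n$, $\theta=(1/2,3/2)$ and $h\overset{\mathcal L}=T_\theta$. Condition (N) holds with $L=1/4$ for every $b>0$. Put $\delta=bn^{-\eta}$. For $|t|\le nu_0$, with $u_0=u_0(b)>0$, we have $\Delta(t)=\delta(t^+)^{1+\eta}$. So (4.9) gives $T[g_n]^+\ge T_\theta^+$ outside an event of exponentially small probability.

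For large $n$ consider the event that

* $1<\xi_1<2$ and $2-\delta<\xi_2-\xi_1<2$;
* $N-g_\theta$ is positive at all negative atoms, and is larger at all atoms beyond $\xi_2$ than at $\xi_2$.

The second requirement is independent of the first and has probability $p(g_\theta)$. So the event has probability at least $c\delta$, with $c$ independent of $b$. On it, $N-g_\theta$ at $\xi_2$ exceeds its value at $\xi_1$ by an amount in $(0,\delta/2)$, whereas $\Delta(\xi_2)-\Delta(\xi_1)\ge\delta$. Hence $T_\theta=\xi_1<2$ and, outside the exceptional event, $T[g_n]\ge\xi_2>2$. By Theorem 3.1, for large $n$,
$$P(n\hat\tau_n>2)-P(T_\theta>2)\ge cbn^{-\eta}-C/n,$$
with $c$ and $C$ independent of $b$. It remains to take $b>C/c$. $\square$

## 5. APPLICATIONS IN STATISTICS

We return to the life-time model of [3], Section 5. There $F=F_0(\cdot-\tau)$ with an unknown shift $\tau>0$, and $F_0$ has a density $f_0$ that vanishes on $(-\infty,0)$ and is strictly decreasing on $(0,\infty)$. The limit law in [3] is stated for $f_0$ continuous on $[0,\infty)$. We allow $f_0$ to be discontinuous and to have a pole at zero.

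**Corollary 5.1.** *In this model let $\theta=(f_0(\tau+)/f_0(0+),\infty)$.*

1. *$nF_0(\hat\tau_n-\tau)\to T_\theta$ in total variation. If $f_0$ is unbounded, $T_\theta$ is standard exponential.*
2. *$(\hat\tau_n-\tau)/a_n$ has a continuous limit law for some $a_n>0$ if and only if $F_0$ varies regularly at $0+$ with an index $\alpha>0$. If $nF_0(a_n)\to1$, the limit is then $T_\theta^{1/\alpha}$.*
3. *If $f_0$ is Lipschitz continuous on $(0,\infty)$, the Kolmogorov distance between $n(\hat\tau_n-\tau)$ and $T_\theta/f_0(0+)$ is $O(1/n)$.*

*Proof.* The function $D$ vanishes on $(-\infty,0]$, decreases strictly on $[0,\tau]$ and increases strictly afterwards. We have $F(\tau)=0$, $H=F_0$, and $H_0(x)\sim f_0(\tau+)x$ as $x\downarrow0$. So (P) holds with the stated $\theta$. If $\theta_+=0$, then $T_\theta=\xi_1$. Now apply Theorems 4.2, 4.3 and 4.5. $\square$

For gamma and Weibull life times with shape parameter $\alpha<1$, this gives the rate $n^{1/\alpha}$ and a Weibull limit. These models lie outside [3], since $F$ and $F_0$ have different Hölder orders at $\tau$.

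If $F_0(x)=1/\log(1/x)$ near zero, no scaling of $\hat\tau_n-\tau$ has a continuous limit law. Nevertheless, by part (1), the interval $[\hat\tau_n-F_0^{-1}(t/n),\hat\tau_n]$ covers $\tau$ with probability tending to $1-e^{-t}$.

Convergence can also be destroyed by the centering alone. Let $F$ be uniform on $[-1/2,1/2]$, let $\tau=0$, and let $F_0$ satisfy (N) with
$$H_0(x)=x\Big(\frac12+\frac1{10}\sin\log\log\frac1x\Big)\qquad\text{for small }x>0 .$$
By Proposition 2.2 the errors $n\hat\tau_n$ have uniformly exponential tails. By Corollary 4.4 they do not converge in distribution, and by Theorem 4.3 no other scaling produces a continuous limit law.

## APPENDIX

Two elementary facts remain to be proved.

**Lemma A.1.** *Condition (P) holds with limits $\theta$ if and only if $g_n\to g_\theta$ pointwise.*

*Proof.* As $G$ is monotone, $g_n\to g_\theta$ is equivalent to $G(u)/u\to\theta_\pm$ for $u\to0\pm$.

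Consider a side of zero on which $H$ does not vanish. There $Q(u)\to0$ as $u\to0$, and $G(u)/u=H_0(Q(u))/H(Q(u))$ for small $|u|$. So convergence of $H_0/H$ implies that of $G(u)/u$. The converse follows from $G(H(x)-)\le H_0(x)\le G(H(x))$.

If $H(x)=0$ for some $x<0$, then $G(0-)\le H_0(x)<0$, and both left-hand limits are infinite. $\square$

**Lemma A.2.** *The map $\theta\mapsto\big(p(g_\theta)/I(\theta_+),\,p(g_\theta)/I(\theta_-)\big)$ is injective on $[0,1)\times(1,\infty]$.*

*Proof.* By Taylor's formula,
$$I(\beta)=(1-\beta)^2J(\beta),\qquad J(\beta)=\int_0^1\frac{1-v}{1-v+v\beta}\,dv .$$
Here $J$ is strictly decreasing and $\beta J(\beta)$ is increasing. Hence
$$B(\beta):=\frac{(1-1/\beta)^2}{I(\beta)}=\frac1{\beta^2J(\beta)}$$
is strictly decreasing on $(1,\infty)$.

The equation for $y=y(\beta)$ can be written as $\beta=\int_0^1(1-y)^v\,dv$. The right side is a strictly decreasing concave function of $y$ that equals one at $y=0$. So $y$ decreases in $\beta$, and $(1-\beta)/y$ is nondecreasing in $y$. It follows that
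$$A(\beta):=\frac{y(\beta)^2}{I(\beta)}=\Big(\frac{y(\beta)}{1-\beta}\Big)^2\frac1{J(\beta)}$$
is strictly increasing on $[0,1)$.

The second coordinate of our map vanishes exactly when $\theta_-=\infty$. By (3.2) the first coordinate is then $A(\theta_+)/y(\theta_+)$, which is strictly increasing.

If $\theta_-<\infty$, the two coordinates determine their quotient $I(\theta_+)/I(\theta_-)$ and their product $A(\theta_+)B(\theta_-)$. When the quotient is fixed, $\theta_-$ is a strictly decreasing function of $\theta_+$. The product is then strictly increasing in $\theta_+$, so $\theta$ is determined. $\square$
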